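# On the Maximin Property of a Nonparametric Selection Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider selecting the best of $k$ independent populations from $n$ observations on each. The populations are ranked by $\theta_i=\int g_i\,dF_i$, where the $F_i$ are arbitrary distributions and the $g_i$ are known functions with infimum 0 and supremum 1. Gupta and Hande showed that a certain randomized procedure maximizes the infimum of the probability of a correct selection when the best population leads by at least $d$, $0<d<1$. We give a short, self-contained proof. It compares only $k$ configurations, and it uses neither sufficiency nor the theory of Bayes rules for permutation invariant priors. The $g_i$ may differ and need not attain their bounds.

**Key Words:** Selection and ranking, Indifference zone, Maximin, Slippage.

**AMS subject classification:** Primary 62F07. Secondary 62C20, 62G99.

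## 1 Introduction

An experimenter who must choose one of several treatments may know nothing about the responses except that they are scored on a bounded scale. In the indifference zone approach of Bechhofer (1954), a procedure is judged by its worst probability of a correct selection over the configurations in which the best treatment leads by a prescribed amount. Gupta and Hande (1990, Theorem 2.1) found a procedure that is optimal in this sense at every sample size. It replaces each score by the toss of a coin having that score as its success probability, and then selects a population with the most successes. The purpose of this note is to simplify the proof of their theorem.

The original proof, which is the only earlier one we know, passes to two-point distributions and reduces the data by sufficiency. It then asserts, from the monotone likelihood ratio property, that selecting the largest count is a Bayes rule for every permutation invariant prior. That assertion carries the weight of the argument. It is the binomial case of the general theory of Bahadur and Goodman (1952), Lehmann (1966) and Eaton (1967). Finally, the proof takes a limit of infima over varying parameter sets.

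Here the Bayes step is replaced by a comparison of $k$ explicit likelihoods, and the limit step by the continuity of one polynomial. The only price is a short coupling argument. We fix the probabilities of the two-point distributions first and choose their support points afterwards. As a result the likelihoods do not depend on the scoring functions, and unequal functions and unattained bounds are handled together.

The ingredients are classical, and our contribution is their arrangement into a short complete proof. We take the coin tosses and the two-point distributions from Gupta and Hande. The same devices appear, for minimax regret, in Schlag (2006), Stoye (2009) and Chen and Guggenberger (2024). Proving optimality through configurations in which one population has slipped from $k-1$ equal ones goes back to Paulson (1952). For parametric selection problems this is the method of Hall (1958, 1959), whose work is the closest in spirit to the second half of our proof. The reduction to such configurations for the binomial rule is due to Sobel and Huyett (1957). Wu and Chen (2026) study which of them is least favorable, a question we do not need to answer. No result from these papers is assumed in the proof.

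We now fix the model. Let $\Pi_1,\dots,\Pi_k$, $k\ge2$, be independent populations with distributions $F_1,\dots,F_k$ on $R^p$, and put

$$\theta_i=\int g_i\,dF_i,\qquad \inf_x g_i(x)=0,\qquad \sup_x g_i(x)=1,$$

where the $g_i$ are known Borel functions. When all the $g_i$ equal one bounded nonconstant function, this normalization is just a change of origin and scale. Section 2 contains the theorem and its proof. Section 3 gives two illustrations.

## 2 Indifference Zone Approach

Fix $n\ge1$ and $0<d<1$. Write $\theta_{[1]}\le\dots\le\theta_{[k]}$ for the ordered parameters, and let

$$\mathcal F'=\{\underline F=(F_1,\dots,F_k):\ \theta_{[k]}-\theta_{[k-1]}\ge d\}.$$

We observe an array $X=(X_{ij})$ of independent random vectors, where $X_{i1},\dots,X_{in}$ have distribution $F_i$. A selection procedure is a measurable probability vector $(\delta_1(x),\dots,\delta_k(x))$. It selects $\Pi_i$ with probability $\delta_i(x)$ when $X=x$. A correct selection (CS) is the selection of the population with parameter $\theta_{[k]}$.

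For a $k\times n$ array $z$ of zeros and ones, let $t_i=t_i(z)$ be the sum of row $i$. Put

$$w_i(z)=P\Big(t_i+U_i=\max_l\,(t_l+U_l)\Big), \tag{1}$$

where $U_1,\dots,U_k$ are independent and uniform on $(0,\frac12)$. Thus $(w_1(z),\dots,w_k(z))$ is the uniform distribution on the rows with the largest sum.

**Procedure $R_1$:**

Given $X$, draw independent Bernoulli variables $Z_{ij}$ with success probabilities $g_i(X_{ij})$. Select $\Pi_i$ with probability $w_i(Z)$.

This is the procedure $R_1$ of Gupta and Hande when the $g_i$ are equal, and their procedure $R_3$ in general.

For $\alpha,\beta\in[0,1]$, let $L_i(z)$ be the probability of the array $z$ when its entries are independent, with success probability $\alpha$ in row $i$ and $\beta$ in the other rows. Define

$$B(\alpha,\beta)=\sum_z w_i(z)L_i(z). \tag{2}$$

This is a polynomial in $\alpha$ and $\beta$, and by symmetry it does not depend on $i$.

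**Theorem 2.1** (Gupta and Hande):

*In the model above, every selection procedure $R'$ based on $X$ satisfies*

$$\inf_{\underline F\in\mathcal F'}P_{\underline F}(CS|R')\ \le\ \min_{0\le\beta\le1-d}B(\beta+d,\beta)\ \le\ \inf_{\underline F\in\mathcal F'}P_{\underline F}(CS|R_1). \tag{3}$$

*In particular, $R_1$ maximizes the infimum over $\mathcal F'$ of the probability of a correct selection.*

**Proof:**

*The right inequality.* Let $\underline F\in\mathcal F'$, and label the populations so that $\Pi_1$ is the best. Put $\beta=\theta_1-d$, so that $0\le\theta_i\le\beta\le1-d$ for $i\ge2$. The pairs $(X_{ij},Z_{ij})$ are independent, and $P(Z_{ij}=1)=Eg_i(X_{ij})=\theta_i$. Hence $Z$ is distributed as the array of indicators $I\{V_{ij}\le\theta_i\}$, where the $V_{ij}$ are independent and uniform on $(0,1)$.

Raising $\theta_2,\dots,\theta_k$ to $\beta$ leaves the first row of this array unchanged and decreases no other row sum. By (1), it cannot increase $w_1$. Therefore

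$$P_{\underline F}(CS|R_1)=Ew_1(Z)\ge B(\beta+d,\beta).$$

*The left inequality.* Let $R'=(\delta_1,\dots,\delta_k)$, and let $v$ be the infimum on the left of (3). We show that $v\le B(\alpha,\beta)$ whenever $\alpha,\beta\in[0,1]$ and $\alpha-\beta\ge d$. Since $d<1$, this triangle is the closure of its interior. As $B$ is continuous, we may assume that

$$0<\beta<\alpha<1,\qquad \epsilon=\tfrac12(\alpha-\beta-d)>0.$$

For each $l$, choose points $a_l,b_l$ with $g_l(a_l)<\epsilon$ and $g_l(b_l)>1-\epsilon$. They are distinct because $\epsilon<\frac12$. If $F_l$ has mass $r$ at $b_l$ and mass $1-r$ at $a_l$, then $|\theta_l-r|\le\epsilon$. Let $\underline F^{(i)}$ be the configuration of this form with $r=\alpha$ for $\Pi_i$ and $r=\beta$ for the other populations. Then $\Pi_i$ leads by at least $\alpha-\beta-2\epsilon=d$, so $\underline F^{(i)}\in\mathcal F'$.

Identify a sample from any of these $k$ configurations with the array $z_{lj}=I\{x_{lj}=b_l\}$. Its probability under $\underline F^{(i)}$ is

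$$L_i(z)=\left[\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\right]^{t_i}\left(\frac{1-\alpha}{1-\beta}\right)^{n}\prod_{l=1}^k\beta^{t_l}(1-\beta)^{n-t_l}. \tag{4}$$

Only the first factor depends on $i$, and its base exceeds 1. So $L_i(z)$ is largest exactly when $t_i$ is largest, and hence $\max_iL_i(z)=\sum_iw_i(z)L_i(z)$. Consequently

$$kv\le\sum_{i=1}^kP_{\underline F^{(i)}}(CS|R')=\sum_z\sum_{i=1}^k\delta_i(z)L_i(z)\le\sum_z\max_iL_i(z)=kB(\alpha,\beta), \tag{5}$$

where the last equality follows from (2). Dividing by $k$ finishes the proof. $\square$

**Remark 2.1:**

Taking $R'=R_1$ shows that the middle term of (3) is the exact maximin value. Thus some procedure based on $n$ observations per population guarantees $P(CS)\ge P^*$ on $\mathcal F'$ if and only if $R_1$ does. No procedure can therefore meet this requirement with a smaller common sample size than $R_1$ needs. This is the most economical property noted by Gupta and Hande.

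## 3 Applications and Examples

The first example shows that the coin tosses cannot simply be left out. The second applies the proof to a more general goal.

**Example 3.1:**

Let $k=2$ and $n=1$. Then

$$B(\alpha,\beta)=\alpha(1-\beta)+\tfrac12[\alpha\beta+(1-\alpha)(1-\beta)]=\tfrac12(1+\alpha-\beta),$$

so the maximin value is $(1+d)/2$.

Now take $p=1$ and $g_1(x)=g_2(x)=\min(\max(x,0),1)$, and consider the rule that selects the larger observed score. For $0<\eta<1-d$, let $F_1$ be Bernoulli with parameter $d+\eta$ and let $F_2$ be concentrated at $\eta$. This configuration lies in $\mathcal F'$, and the rule is correct with probability $d+\eta$. Its infimum over $\mathcal F'$ is therefore at most $d$, which is less than $(1+d)/2$.

**Example 3.2:**

Gupta and Hande mention that their procedures extend to selecting several populations. Suppose that, in the same model, we must select exactly the set of the $m$ best populations, where $1\le m<k$ and $\theta_{[k-m+1]}-\theta_{[k-m]}\ge d$. Then the rule that selects the $m$ largest values of $t_i(Z)+U_i$ is maximin.

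To see this, index $w$, $L$ and $\delta$ by the subsets $A$ of size $m$. Let $w_A(z)$ be the probability that this rule selects $A$ when $Z=z$. Let $L_A$ use success probability $\alpha$ in the rows of $A$ and $\beta$ elsewhere, and define $B$ as in (2).

For the right inequality of (3), lower the $m$ largest parameters to $\alpha=\theta_{[k-m+1]}$ and raise the others to $\alpha-d$. In the same coupling, neither change can turn an incorrect selection into a correct one.

For the left inequality, use the same points $a_l,b_l$, with $r=\alpha$ on $A$ and $r=\beta$ elsewhere. In (4), the exponents of the first two factors become $\sum_{i\in A}t_i$ and $mn$. So $w_A(z)$ is positive only for sets $A$ that maximize $L_A(z)$, and (5) holds with the sums taken over $A$ and with $\binom km$ in place of $k$.
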